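# A Dimension Threshold for Nonsymmetric Multivariate Dependence Measures

Claude

*Autonomous unpublished manuscript*

Li (2015) proposed a copula-based measure of the dependence of a group of $m$ continuous responses on another group of random variables. The measure can vanish under dependence when the copula of the responses has mass on a hypersurface. We ask whether mass on sets of dimension $m-1$ is the only obstruction. For $m=2$ it is: if the copula gives no mass to sets of Hausdorff dimension one, the measure characterizes independence, complete dependence and conditional independence. For every $m\ge3$ it is not. We construct responses whose copula gives no mass to any set of dimension below $m-1+1/229$, and a fair coin determined by the responses, for which the measure is zero. The planar result also shows that Hoeffding's independence test is consistent against every dependent bivariate copula that gives no mass to sets of dimension one.

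## 1. Introduction

For one response, the quadratic measure of Li (2015) extends that of Dette, Siburg and Stoimenov (2013), and it is the population coefficient later studied by Azadkia and Chatterjee (2021). Section 6 of Li's paper treats a group of responses. It integrates the squared difference between their conditional and unconditional distribution functions against their own joint law. After normalization this is the Cramér–von Mises sensitivity index of Gamboa, Klein and Lagnoux (2018).

Li states that the group measure vanishes only under independence. Huang, Li and Wang (2025, Example 1) showed that this fails when two responses have mass on a decreasing line segment. They changed the integrating measure to avoid the problem, and Ansari and Fuchs (2022) use a different construction altogether. Hoeffding's coefficient $D$ has a similar history. It is positive for dependent distributions with a density (Hoeffding, 1948; Yanagimoto, 1970), while the counterexamples of Yanagimoto (1970) and Even-Zohar (2020) have mass on curves. These results leave open the singular copulas whose dimension is larger than that of a hypersurface.

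We prove two results about such copulas.

- For two responses, any dependence that the measure misses is confined to a set of Hausdorff dimension one (Propositions 4.1 and 4.2). The value one is optimal.
- For $m\ge3$ responses, the corresponding statement with $m-1$ is false, even when the whole copula has dimension at least $m-1+1/229$ (Propositions 5.5 and 6.1).

Both concern a function that vanishes where its mixed derivative $\partial_1\cdots\partial_m$ has mass. With the Laplacian in place of this derivative, the analogous question is the dimension of harmonic measure. That dimension is at most one in the plane (Jones and Wolff, 1988) and can exceed two in space (Wolff, 1995). Our proofs do not use potential theory.

Section 2 defines the measure and the conditions in question. Section 3 translates them into statements about signed measures. Section 4 proves the planar theorem, and Section 5 constructs the example for three responses. Section 6 covers more responses and Hoeffding's coefficient. Section 7 lists what remains open.

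## 2. Axioms for the dependence of one group on another

Let $X$ be any random vector, and let $Y=(Y_1,\dots,Y_m)$ have continuous marginal distribution functions $F_1,\dots,F_m$. Put $V=(F_1(Y_1),\dots,F_m(Y_m))$. We call the law $\mu$ of $V$ on $I^m=[0,1]^m$ the copula measure of $Y$. Inequalities between vectors, weak or strict, hold in every coordinate. For a finite signed measure $\nu$ we write $F_\nu(p)=\nu\{q:q\le p\}$.

The measure and its upper bound, Equations (43) and (48) of Li (2015), are

$$\tau(X,Y)=6\int \operatorname{Var}\big(P(V\le v\mid X)\big)\,d\mu(v),\qquad M(Y)=6\int F_\mu(1-F_\mu)\,d\mu. \tag{1}$$

We consider three conditions on $Y$, each required for all random vectors $X,X'$ defined jointly with it:

a) $\tau(X,Y)=0$ if and only if $X$ and $Y$ are independent;

b) $\tau(X,Y)=M(Y)$ if and only if $Y$ is almost surely a function of $X$;

c) $\tau((X,X'),Y)=\tau(X,Y)$ if and only if $X'$ and $Y$ are conditionally independent given $X$.

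The first two are stated by Li. The third describes equality in the data processing inequality, and it contains a) as the case of constant $X$. The three "if" parts are immediate.

## 3. Basic properties of signed distribution functions

Throughout, dimension means Hausdorff dimension, and $B(p,\rho)$ is a ball. We use four standard facts. For the first two see Falconer (1997), and for the last see Kechris (1995, Theorem 18.10).

(F1) If $\theta(B(p,\rho))\le C\rho^s$ for all balls, then $\theta$ vanishes on sets of dimension below $s$.

(F2) For a finite measure $\theta$, the set of $p$ with $\liminf_{\rho\to0}\log\theta(B(p,\rho))/\log\rho\le1$ has dimension at most one.

(F3) Let $\lambda$ be a finite measure on $\mathbb R$ and $g$ a bounded Borel function. For $\lambda$-almost every $y$, the $\lambda$-averages of $g$ over $[y,y']$ are defined and tend to $g(y)$ as $y'\downarrow y$. Also $F_\lambda$ has a derivative in $(0,\infty]$ at $\lambda$-almost every point.

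(F4) A Borel subset of the plane with countable vertical sections is a countable union of Borel graphs.

PROPOSITION 3.1. (i) Suppose that $\tau((X,X'),Y)=\tau(X,Y)$. For $A\in\sigma(X,X')$ put

$$\nu_A(S)=E\big[(1_A-P(A\mid X))\,1_S(V)\big].$$

Then $|\nu_A|\le\mu$, and $F_{\nu_A}=0$ almost everywhere with respect to $\mu$.

(ii) Let $\nu\ne0$ be a finite signed measure on $\mathbb R^m$ of total mass zero. Suppose that $|\nu|$ has continuous marginals and that $F_\nu=0$ almost everywhere with respect to $|\nu|$. Let $Y$ have law $|\nu|/\|\nu\|$, and put $X=(d\nu/d|\nu|)(Y)$. Then $X$ is a fair random sign and $\tau(X,Y)=0$.

PROOF: (i) The bound on $|\nu_A|$ is clear. Put $\Delta_v=P(V\le v\mid X,X')-P(V\le v\mid X)$. The two values of $\tau$ differ by $6\int E\Delta_v^2\,d\mu(v)$, and $F_{\nu_A}(v)=E[1_A\Delta_v]$.

(ii) We have $EX=0$ and $P(Y\le y\mid X)-P(Y\le y)=XF_\nu(y)/\|\nu\|$. □

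Condition b) is simple in every dimension.

PROPOSITION 3.2. If $\mu$ vanishes on all sets of dimension at most $m-1$, then b) holds and $M(Y)>0$.

PROOF: Let $V'$ be a conditionally independent copy of $V$ given $X$. Then

$$M(Y)-\tau(X,Y)=3\int P\big(1_{V\le v}\ne1_{V'\le v}\big)\,d\mu(v).$$

If this is zero, the upper orthants at $V$ and $V'$ almost surely differ by a $\mu$-null set. On the event $V\ne V'$, one of the two points therefore belongs, for some rational $\varepsilon>0$, to

$$N_\varepsilon=\{p\in\operatorname{supp}\mu:\ \mu\{v:p<v<p+(\varepsilon,\dots,\varepsilon)\}=0\}.$$

No two points of $N_\varepsilon$ at distance below $\varepsilon$ are strictly ordered. Projection along $(1,\dots,1)$ is thus locally bi-Lipschitz on $N_\varepsilon$, so $\dim N_\varepsilon\le m-1$. Hence $V=V'$ almost surely, which makes $V$ a function of $X$. If $M(Y)$ were zero, this would apply to a constant $X$, which is impossible. □

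## 4. The threshold for two responses

PROPOSITION 4.1. Let $\nu$ be a signed measure on $I^2$ such that both marginals of $|\nu|$ are at most Lebesgue measure. Then the restriction of $|\nu|$ to $Z=\{F_\nu=0\}$ is carried by a Borel set of dimension at most one.

The proof uses rectangles with all four corners near $Z$, as in the sublevel set estimates of Carbery, Christ and Wright (1999). The idea of counting the blocks of a strip that use the same columns comes from Marcus and Tardos (2004).

PROOF: Write $F=F_\nu$. It is 1-Lipschitz in each variable.

*Step 1: reduction to a graph.* Disintegrate $\nu$ as $\nu_x(dy)\,dx$. Apply Lebesgue differentiation to $x\mapsto\nu_x^\pm[0,y]$ for rational $y$, and use monotonicity in $y$. For almost every $x$ this gives

$$\partial_1F(x,y)=G_x(y):=\nu_x[0,y]$$

at every $y$ that is not an atom of $|\nu_x|$.

By (F3), $|\nu_x|$-almost every such $y$ has $G_x(y')\ne G_x(y)$ for all $y'>y$ close to $y$. Only countably many zeros of $G_x$ are isolated from the right. So at $|\nu|$-almost every $(x,y)$, either $y$ is an atom of $|\nu_x|$, or $\partial_1F(x,y)$ exists and is nonzero.

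At a point of $Z$ of the second kind, there is an integer $k$ with $|F(x',y)|\ge|x'-x|/k$ whenever $|x'-x|\le1/k$. Two such points with the same $k$, in a vertical strip of width $1/k$, satisfy $|x-x'|\le k|y-y'|$. These points therefore lie on countably many Lipschitz graphs. The same argument applies with the coordinates exchanged.

Off these graphs, the mass of $Z$ is carried by a Borel set with countable sections in both directions. By (F4), this set is a countable union of Borel sets on which both projections are injective.

Suppose that the proposition fails. By (F2) and inner regularity, there are $s>1$ and a compact set $E\subset Z$ with $|\nu|(E)>0$ such that:

- both projections are injective on $E$;
- $d\nu/d|\nu|$ is constant on $E$, say equal to $1$;
- $|\nu|(B(p,\rho))\le\rho^s$ for all $p\in E$ and all $\rho$ below a fixed bound.

Let $\theta$ be the restriction of $\nu$ to $E$. Fix a large integer $L$ and put $\eta=1/\log L$. Consider the grid of half-open squares of side $L^{-n}$. Divide each square into $L$ columns and $L$ rows of width $\delta=L^{-n-1}$. For large $n$, every square $Q$ has $\theta(Q)\le\delta$, because $s>1$.

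For a vertical strip $J\times I$ of the grid, let $J^*$ be the smallest interval containing the heights of the points of $E$ in that strip. Since $E$ is the graph of a continuous function on a compact set, the lengths of the $J^*$ tend to zero uniformly. Since $\nu^-(E)=0$,

$$\varepsilon_n:=\sum_J\nu^-(J\times J^*)\longrightarrow0. \tag{2}$$

*Step 2: counting pairs of columns.* Let $\theta(Q)>0$. Call column $a$ of $Q$ *good* if, for every $b\ge a$, columns $a,\dots,b$ of $Q$ together have $\theta$-mass at least $\eta(b-a+1)\theta(Q)/L$. Going from left to right, we can cover the other columns by disjoint intervals that violate this inequality. Their total mass is therefore at most $\eta\theta(Q)$. Define good rows in the same way.

Let $S(Q)$ be the set of cells of $Q$ that meet $E$ and lie in a good column and a good row. These cells carry mass at least $(1-2\eta)\theta(Q)$. Let $P_1(Q)$ count the pairs of columns $a\le b$ that have cells of $S(Q)$ in a common row. Define $P_2(Q)$ with rows and columns exchanged.

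Let $d(a)$ and $d'(i)$ be the numbers of cells of $S(Q)$ in column $a$ and row $i$. Column $a$ shares a row with at least $d'(i)$ columns whenever $(a,i)\in S(Q)$. Averaging over $i$, and then arguing symmetrically, gives

$$2P_1(Q)+2P_2(Q)\ge\sum_{(a,i)\in S(Q)}\Big(\frac{d'(i)}{d(a)}+\frac{d(a)}{d'(i)}\Big)\ge2|S(Q)|. \tag{3}$$

Fix a strip $J\times I$ and a pair $a\le b$. Let $W\subset J$ be the interval covered by columns $a,\dots,b$. List from bottom to top the squares $Q_1,\dots,Q_r$ of the strip in which this pair is counted.

In $Q_i$ there are zeros of $F$ in columns $a$ and $b$ of one row. If $y_i\in J^*$ is the height of a point of $E$ in the first of these cells, the Lipschitz property gives $|\nu(W\times[0,y_i])|\le3\delta$. Hence

$$\nu^+(W\times(y_1,y_r])\le6\delta+\nu^-(J\times J^*).$$

This rectangle contains columns $a,\dots,b$ of each $Q_i$ with $1<i<r$. The first and last squares have $\theta$-mass at most $\delta$ each. Since column $a$ is good in every $Q_i$,

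$$\frac{\eta(b-a+1)}L\sum_i\theta(Q_i)\le8\delta+\nu^-(J\times J^*).$$

Sum over pairs and strips, using $\sum_{a\le b}(b-a+1)^{-1}\le L(1+\log L)$. We obtain

$$\sum_Q\theta(Q)P_1(Q)\le\eta^{-1}L(1+\log L)(8+L\varepsilon_n).$$

There is a similar bound for $P_2$. By (2) and (3), for all large $n$,

$$\sum_Q\theta(Q)|S(Q)|\le18L(1+\log L)^2. \tag{4}$$

*Step 3: entropy.* Let $H_n$ be the entropy of $\theta/\theta(E)$ on the grid of side $L^{-n}$. The conditional entropy of the cell given the square $Q$ is at most $\log2+\log|S(Q)|+2\eta\log L^2$. By (4) and Jensen's inequality, for all large $n$,

$$H_{n+1}-H_n\le\log L+2\log(1+\log L)+4+\log\frac{36}{\theta(E)}.$$

The bound on balls gives $H_n\ge sn\log L-O(1)$. For large $L$ these two inequalities are incompatible. □

PROPOSITION 4.2. Let $m=2$.

(i) If $\tau(X,Y)=0$, there is a Borel set $N$ of dimension at most one such that $P(X\in A,V\in S)=P(X\in A)\mu(S)$ for all Borel sets $A$ and all Borel sets $S$ disjoint from $N$.

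(ii) If $\mu$ vanishes on all sets of dimension at most one, then a), b) and c) hold.

PROOF: By Proposition 4.1, each measure $\nu_A$ of Proposition 3.1(i) is carried by a set of dimension at most one. For (i), apply this with a constant conditioning variable, and take the union of these sets over a countable algebra generating $\sigma(X)$. Under the assumption of (ii), every $\nu_A$ is zero. This gives c), and hence a). Condition b) is Proposition 3.2. □

The value one cannot be lowered. If $X$ is uniform and $Y=(X,1-X)$, then $\tau(X,Y)=0$, although $\mu$ vanishes on all sets of dimension below one.

Nor can $N$ always be a countable union of monotone curves. Let $\sigma$ be the law of $(x,y)$, where $x$ is uniform and $y$ is obtained by flipping the even-numbered binary digits of $x$. A monotone curve meets the interiors of at most $2^k$ of the $4^k$ occupied squares of side $4^{-k}$, so it is $\sigma$-null. The points discordant with a given point have mass $1/3$. Thus $F_\sigma(x,y)=(x+y)/2-1/6$ almost everywhere with respect to $\sigma$.

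Add to $\sigma$ a signed measure on the segment $\{(u,-1-u):|u|\le2\}$, with densities $-\frac12,\frac16,-\frac12,-\frac16$ on the four successive unit intervals of $u$. The sum satisfies Proposition 3.1(ii), and the resulting dependence is present on the whole of $\sigma$.

## 5. A counterexample for three responses

We first build a Cantor measure $\theta$ of dimension above two. On its support, $F_\theta$ will be a sum of functions of one variable and a small correction. We then cancel these terms by adding atoms. Finally we remove the atoms by substituting the construction into itself.

### 5.1. The Cantor measure

For an integer $c\ge1$ define

$$\pi_c(n)=\frac{\max_k|n_k|}{c(c+1)(2c+1)},\qquad n\in\{-c,\dots,c\}^3,\quad n_1+n_2+n_3=0. \tag{5}$$

This is a discrete form of a density of Gerow and Holbrook (1996). For $0\le x\le c$, the numerators with $n_1=x$ add up to $x(x+1)+2\sum_{i=x+1}^ci=c(c+1)$. So $\pi_c$ is a probability with uniform marginals, and $\pi_c(n)\le c^{-2}$.

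Fix a large number $T$ and put

$$t_j=T^{(9/4)^j},\qquad D_j=\lceil t_j\rceil,\qquad c_j=\lceil t_j^{24}\rceil,\qquad b_j=6c_j+1.$$

In estimates at generation $j$, the notation $u\lesssim v$ means $u\le C^{j+1}v$ for an absolute constant $C$, and $u\approx v$ means both inequalities. For large $T$, the factor $C^{j+1}$ is below any prescribed positive power of $t_j$, for all $j$ at once.

We construct families $\mathcal P_j$ of grid cubes of side $\delta_j$. Each cube $P$ has a mass $\theta(P)$, a *height* $r(P)\in\{0,\dots,D_j\}$, and an integer *shift* $s(P)$ with $|s(P)|\le c_j$. Cubes of mass zero are discarded.

To start, take $c=\lceil T^{22}\rceil$, divide $I^3$ into $(2c+1)^3$ cubes, and give them the masses $\pi_c$. These cubes form $\mathcal P_0$, and their heights and shifts are zero. Each $P\in\mathcal P_j$ is then refined in three steps.

1. *Flatten.* Divide $P$ into $b_j^3$ cubes, indexed by $\{-3c_j,\dots,3c_j\}^3$. Give mass $\theta(P)\pi_{c_j}(n)$ to the cube with index $n+s(P)(1,1,1)$. The cubes obtained from all $P$ form a family $\mathcal Q_j$.
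2. *Fill.* Divide each such cube $Q$ into cubes indexed by $n\in\{0,\dots,D_{j+1}\}^3$. Share its mass equally among those with $n_1+n_2+n_3\ge2D_{j+1}$. The excess of this sum over $2D_{j+1}$ is the new height.
3. *Label.* Divide each of these into cubes indexed by $\{0,\dots,D_j\}^3$. Pass its mass and its new height to the cube with index $r(P)(1,1,1)$.

The last cubes form $\mathcal P_{j+1}$. Those that come from the same $Q$ are *siblings*. Their shifts are chosen below.

Put $w_j=\delta_jt_j^{-22}$. Up to absolute factors, $w_{j+1}/w_j$ equals $t_j^{-219/4}$, as does $c_j^{-2}D_{j+1}^{-3}$. Therefore

$$\delta_{j+1}\approx\delta_jt_j^{-109/4},\qquad \theta(P)\lesssim w_j\quad(P\in\mathcal P_j),\qquad |\mathcal P_j|\lesssim w_j^{-1}. \tag{6}$$

The masses define a probability measure $\theta$ on $I^3$.

PROPOSITION 5.1. For any admissible shifts and every $d<2+1/229$, there is a constant $C$ with $\theta(B(p,\rho))\le C\rho^d$ for all balls. In particular $\theta$ has continuous marginals.

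PROOF: Put $\rho_j=\delta_j/b_j$. The three steps give

$$\theta(B(p,\rho))\lesssim\begin{cases}w_j(\rho/\delta_j)^2,&\rho_j\le\rho\le\delta_j,\\ w_jb_j^{-2}(\rho/\rho_j)^3,&\rho_j/(D_{j+1}+1)\le\rho\le\rho_j,\\ w_{j+1},&\delta_{j+1}\le\rho\le\rho_j/(D_{j+1}+1).\end{cases}$$

It suffices to check $\rho=\delta_j$ and $\rho=\rho_j$ for large $j$. By (6), $\delta_j=t_j^{-109/5+o(1)}$ and $w_j=t_j^{-219/5+o(1)}$. Hence $\rho_j=t_j^{-229/5+o(1)}$ and $w_jb_j^{-2}=t_j^{-459/5+o(1)}$. The two exponents are $219/109$ and $459/229$. The smaller is $2+1/229$. □

Order cubes of equal size by their lower corners. Say that $P'$ is *linked* to $P$ if $P'\le P$ and their projections agree on at least one axis. This includes $P'=P$. Only cubes linked to $P$ can make $F_\theta$ vary inside $P$.

PROPOSITION 5.2. The cubes of $\mathcal P_j$ linked to $P$ are $P$ itself and the siblings whose index in the fill step is that of $P$ minus a vector $e$ with

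$$e\in\mathbb Z_{\ge0}^3,\qquad \min_ke_k=0,\qquad 1\le e_1+e_2+e_3\le r(P).$$

In particular there are at most $3(D_j+1)^2$ of them.

PROOF: Let $P'$ be linked to $P$. A common projection determines all the labels. So the ancestors of $P$ and $P'$ in $\mathcal P_i$ have equal heights for every $i<j$.

Their ancestors at every step are weakly ordered, and weakly ordered integer vectors with equal sums coincide. Starting from $\mathcal P_0$, we conclude that the ancestors agree at each flatten step and each fill step, up to and including $\mathcal Q_{j-1}$. Thus $P'$ is $P$ or a sibling of $P$.

Siblings have the same label, so they are ordered by their indices in the fill step. Every listed $e$ occurs, because each coordinate of the index of $P$ is at least $r(P)$. □

For a cube $R$ in $\mathcal P_j$ or $\mathcal Q_j$, let $\Lambda(R)$ be the total mass of the cubes of the same family that are strictly below it. Define

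$$\Phi(P)=\Lambda(P)+\theta(P)\,\frac{r(P)(3r(P)-1)}4,\qquad \kappa_j=\frac{\delta_jt_j^{-1/25}}{b_j}.$$

Note that $\Phi=0$ on $\mathcal P_0$, and that $\Phi$ on $\mathcal P_j$ involves only shifts of earlier generations. For $j\ge1$, let $P^-\in\mathcal P_{j-1}$ be the ancestor of $P\in\mathcal P_j$. Choose the integer $s(P)$ by division with remainder:

$$\Phi(P)-\Phi(P^-)=3\kappa_js(P)+\epsilon(P),\qquad0\le\epsilon(P)<3\kappa_j. \tag{7}$$

PROPOSITION 5.3. For large $T$, these shifts satisfy $|s(P)|\le c_j$. Moreover, for $j\ge1$,

$$|F_\theta(p)-\Phi(P^-)|\lesssim\delta_jt_j^{-1/15}\qquad(p\in P\in\mathcal P_j). \tag{8}$$

PROOF: We prove by induction that $|s(P)|\le c_j$ and that siblings satisfy

$$|s(P)-s(P')|\le b_jt_j^{-37/5}. \tag{9}$$

Both hold at generation zero. Assume them at generation $j$. Let $Q\in\mathcal Q_j$ have index $n+s(P)(1,1,1)$ in $P$.

The difference $\Lambda(Q)-\Lambda(P)$ comes from the cubes linked to $P$. The cube $P$ itself contributes nothing. The sibling $P'$ with offset $e$ contributes

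$$\theta(P)\,\pi_{c_j}\{n':n'_k+s(P')<n_k+s(P)\text{ for all }k\text{ with }e_k=0\}.$$

By (9) and the uniform marginals, replacing $s(P')$ by $s(P)$ changes this probability by $O(t_j^{-37/5})$.

Let $n'$ have law $\pi_{c_j}$, and let $N$ count the $k$ with $n'_k<n_k$. Among the offsets with sum $h$, each single coordinate is the zero set of $h-1$ offsets, and each pair of coordinates is the zero set of one. After the replacement, the contributions therefore add up to

$$\theta(P)\sum_{h=1}^{r(P)}\Big[(h-1)EN+E\tbinom N2\Big]. \tag{10}$$

The uniform marginals and $n_1+n_2+n_3=0$ give $EN=3c_j/(2c_j+1)$. Since $n$ and $n'$ have the same sum, $N\in\{1,2\}$ unless $n'=n$. Consequently $E\binom N2=EN-1+\pi_{c_j}(n)$.

Up to $O(1/b_j)$, the two expectations are thus $3/2$ and $1/2$, wherever $Q$ lies in $P$. With these values, (10) equals $\Phi(P)-\Lambda(P)$. By (6),

$$|\Lambda(Q)-\Phi(P)|\lesssim w_jt_j^{2-37/5}\approx\delta_{j+1}t_{j+1}^{-1/15}. \tag{11}$$

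Next, let $\ell(Q)$ be the total mass of the cubes of $\mathcal Q_j$ linked to $Q$. These lie in cubes linked to $P$. Each of the latter has at most a fraction $3/(2c_j+1)$ of its mass in the three slabs through $Q$. Hence

$$\ell(Q)\lesssim w_jt_j^2/b_j\approx\delta_{j+1}t_{j+1}^{-67/9}. \tag{12}$$

For $R\in\mathcal P_{j+1}$ inside $Q$, we have $0\le\Lambda(R)-\Lambda(Q)\le\ell(Q)$. Also $0\le\Phi(R)-\Lambda(R)\le6\theta(Q)\le6\ell(Q)$, because the fill step uses at least $D_{j+1}^3/6$ cubes. Now (7), (11) and (12) give, for siblings $R$ and $R'$,

$$|s(R)|\lesssim b_{j+1}t_{j+1}^{1/25-1/15},\qquad |s(R)-s(R')|\lesssim b_{j+1}t_{j+1}^{1/25-67/9}.$$

Since $1/15>1/25$ and $67/9-1/25>37/5$, the induction closes for large $T$.

Finally, $0\le F_\theta(p)-\Lambda(Q)\le\ell(Q)$ for $p\in Q$. So (8) follows from (11) and (12). □

### 5.2. Cancellation by atoms

PROPOSITION 5.4. For large $T$ there is a signed measure $\nu_0$ on $\mathbb R^3$, equal to $\theta$ plus countably many atoms $a$ with weights $\alpha_a$, such that:

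(i) $\sum_a|\alpha_a|\le1/4$;

(ii) any two atoms differ in all three coordinates;

(iii) $\nu_0\{q:q<p\}=0$ at every atom $p$ and at $\theta$-almost every $p$.

PROOF: Let $j\ge1$. On each axis, the projection of a cube of $\mathcal P_j$ consists of $b_j$ cells. The cells with index in $[-2c_j,2c_j]$ form its *core*. The two remaining open intervals are its *margins*. All later projections lie in cores of generation $j$. So distinct margins on an axis are disjoint, whatever their generations, and the marginals of $\theta$ give them no mass.

*Functions of one variable.* On axis $k$, let $f_{j,k}$ be $\kappa_j$ times the cell index on the cores of generation $j$, and zero elsewhere. This is a step function with total variation $\lesssim\kappa_jb_j/\delta_j=t_j^{-1/25}$.

*Corner atoms.* For each $P\in\mathcal P_j$, put one atom in each of the eight products of its margins. Give it weight $\epsilon(P)$ or $-\epsilon(P)$ according as the number of upper margins is even or odd. The positions are fixed below.

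Consider the total weight of those of the eight atoms that are strictly below a point $p$. If no coordinate of $p$ is in the corresponding margins of $P$, this weight is $\epsilon(P)$ on the product of the cores and zero elsewhere. It is also zero if $p$ lies in a cube of $\mathcal P_j$ to which $P$ is not linked.

Let $\beta$ be the sum of all corner atoms. Its part of generation $j$ has total variation $\lesssim\kappa_j/w_j\approx t_j^{-2-1/25}$. Put

$$G(p)=F_\theta(p)-\sum_{j,k}f_{j,k}(p_k)-\beta\{q:q<p\}.$$

For $\theta$-almost every $p$, generation $j$ subtracts $3\kappa_js(P)+\epsilon(P)$, where $p\in P\in\mathcal P_j$. These terms telescope by (7), and (8) gives $G(p)=0$.

*The values at the corner atoms.* Let $a$ be a corner atom of $P\in\mathcal P_j$. In $G(a)$, the earlier generations subtract $\Phi(P^-)$ and the later ones subtract nothing. At generation $j$, only atoms of cubes linked to $P$ contribute. By Proposition 5.2,

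$$G(a)=u(a)+O(t_j^2\kappa_j),\qquad u(a)=F_\theta(a)-\Phi(P^-).$$

The number $u(a)$ does not depend on the position of $a$ in its product of margins. We may therefore place the atoms so that, in each margin of the first axis, they appear in increasing order of $u$. We also make their coordinates distinct, and different from all cell endpoints.

There is now a step function $g_j$ on the first axis, supported in the margins of generation $j$, which equals $G(a)$ near $a_1$ for each atom $a$ of that generation. The ordering, (6) and (8) let us choose it with total variation

$$\lesssim\delta_j^{-1}\cdot\delta_jt_j^{-1/15}+w_j^{-1}t_j^2\kappa_j\lesssim t_j^{-1/25}.$$

Thus $G(p)-\sum_jg_j(p_1)$ vanishes at all corner atoms and at $\theta$-almost every $p$.

*Jump atoms.* Represent each jump of the functions $f_{j,k}$ and $g_j$ by an atom whose weight is the jump. For a jump at $x\in I$ on the first, second or third axis, place the atom respectively at

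$$(x,-2-x,-2-x),\qquad(-4-x,x,-4-x),\qquad(-6-x,-6-x,x).$$

Merge coinciding atoms, call their sum $\gamma$, and put $\nu_0=\theta-\beta-\gamma$.

At points of $I^3$ with no coordinate at a jump, $\gamma\{q:q<p\}$ is the sum of the step functions. No mass at all lies strictly below a jump atom. This proves (iii), and (ii) holds by the choice of positions. The total variation of the atoms is at most $\sum_jC^{j+1}t_j^{-1/25}$, which gives (i) for large $T$. □

### 5.3. Removal of the atoms

PROPOSITION 5.5. There are a random vector $Y$ in $I^3$ with uniform marginals and a fair random sign $X=f(Y)$ such that $\tau(X,Y)=0$, while the law of $Y$ vanishes on every set of dimension below $2+1/229$.

PROOF: We replace each atom of $\nu_0$ by a copy of the whole configuration, and repeat, as in the substitution of permutations.

Let $z=\nu_0(\mathbb R^3)=1+\sum_a\alpha_a$, so $z\ge3/4$. Consider words $(a_1,\dots,a_n,p)$, where $n\ge0$, the $a_i$ are atoms, and $p\in I^3$ shares no coordinate with an atom. Give them the signed measure

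$$\prod_{i=1}^n\frac{\alpha_{a_i}}z\ \theta(dp). \tag{13}$$

Its total variation is finite, since $\sum_a|\alpha_a|/z\le1/3$. Its total mass is $\sum_n((z-1)/z)^n=z$. So the words beginning with $a$ have total mass $\alpha_a$, and the first letter has signed law $\nu_0$. After any prefix of atoms, the next letter has signed law proportional to $\nu_0$.

For $k=1,2,3$, order the words lexicographically by the $k$th coordinates of their letters. Apart from a null set, the first letters at which two words differ are different in all three coordinates. All three comparisons are then decided at that position. By Proposition 5.4(iii), applied at each position, the words preceding a given word in all three orders have total mass zero, for almost every given word.

Take two copies of this space of words, with opposite signs. Let the first copy precede the second in the first order and follow it in the other two. The preceding property is preserved, and the total mass is now zero.

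Draw a word $\omega$ from the normalized variation measure, and let $X$ be the sign of its weight. Let $Y_k$ be the probability, given $\omega$, that an independent word precedes $\omega$ in order $k$. Ties have probability zero, so $EY_k^n=1/(n+1)$ for all $n$. Hence $Y_k$ is uniform, and it almost surely reproduces order $k$.

The words in one copy with a given prefix of atoms form an interval in the first order. These countably many intervals determine $X$, so $X$ is almost surely a function of $Y_1$. The signed measure $S\mapsto E[X1_S(Y)]$ now satisfies Proposition 3.1(ii). Thus $X$ is a fair sign and $\tau(X,Y)=0$.

It remains to bound the dimension. Fix the copy and all the atoms of the word. Then $Y=(h_1(p_1),h_2(p_2),h_3(p_3))$, where $p$ has law $\theta$. The increments of $h_k$ dominate a positive multiple of the $k$th marginal of $\theta$. By the second part of (F3), $\theta$ is carried by countably many sets on each of which $p\mapsto Y$ has a Lipschitz inverse. Proposition 5.1 and (F1) finish the proof. □

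## 6. Further extension

PROPOSITION 6.1. For every $m\ge3$ there are a random vector $Y$ in $I^m$ with uniform marginals and a fair random sign $X=f(Y)$ such that $\tau(X,Y)=0$, while the law of $Y$ vanishes on every set of dimension below $m-1+1/229$. For this $Y$, condition b) holds and $M(Y)>0$.

PROOF: Append $m-3$ independent uniform coordinates to the vector of Proposition 5.5. This multiplies $E[X1_{Y\le v}]$ by $v_4\cdots v_m$, so $\tau$ remains zero. The product of $\theta$ with Lebesgue measure satisfies Proposition 5.1 with the exponent increased by $m-3$, and the argument with Lipschitz inverses is unchanged. The last assertion is Proposition 3.2. □

If a continuous predictor is required, multiply $X$ by an independent uniform variable on $(0,1)$. This does not change $\tau$. In these examples the conditional and unconditional distribution functions agree almost everywhere with respect to $\mu$. So no choice of the convex function in Equation (50) of Li (2015) can distinguish them from independence.

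Proposition 4.1 also applies to the coefficient of Hoeffding (1948). For a bivariate copula measure $\mu$ it is

$$D(\mu)=\int\big(F_\mu(u,v)-uv\big)^2\,d\mu(u,v).$$

PROPOSITION 6.2. If $D(\mu)=0$, then $\mu$ is the sum of Lebesgue measure restricted to $\operatorname{supp}\mu$ and a measure carried by a set of dimension at most one. In particular, if $\mu$ vanishes on all sets of dimension at most one, then $D(\mu)=0$ only for the independence copula.

PROOF: Let $\lambda$ be Lebesgue measure on $I^2$ and put $\nu=(\mu-\lambda)/2$. By continuity, $F_\nu$ vanishes on $\operatorname{supp}\mu$. By Proposition 4.1, $\mu$ and $\lambda$ agree on the subsets of $\operatorname{supp}\mu\setminus N$, for some $N$ of dimension at most one. This is the first assertion. If $\mu(N)=0$, then $\lambda(\operatorname{supp}\mu)=1$, and so $\mu=\lambda$. □

Hoeffding's test is consistent against every alternative with $D>0$. It is therefore consistent against every dependent copula, singular or not, that gives no mass to sets of dimension one.

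## 7. Conclusion

If the copula of the responses gives no mass to sets of dimension $m-1$, Li's group measure characterizes complete dependence. For $m\ge2$, the same assumption guarantees the characterization of independence exactly when $m=2$. For three or more responses it can fail at a dimension strictly above $m-1$, even when the predictor is a function of the responses.

We have not optimized the constant $1/229$, and we do not determine the exact threshold for $m\ge3$. In the plane, we do not know whether the exceptional set in Proposition 4.1 can always be chosen to have $\sigma$-finite length.
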